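# MMD Graph Kernels without Node Matching: Optimal Linear Robustness via Fractional Alignment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the robustness of the maximum mean discrepancy graph kernels (MMD-GK) of Sun & Fan (2024). Their main theorem compares two graphs through a one-to-one matching of nodes. We replace the matching by an arbitrary fractional alignment, which allows different graph sizes and can be optimized by convex programming. First, we bound the deviation of MMD-GK linearly in the alignment error. Secondly, we prove such a bound for Deep MMD-GK with ReLU, LeakyReLU, or any activation whose derivative has bounded variation. Apart from products of weight norms and activation constants, the bound is linear in the depth and independent of graph sizes, degrees and widths. Thirdly, we show that the depth factor is optimal, and that for spectrally normalized LeakyReLU networks of fixed depth $l$ and width $w$, the best robustness constant has exact order $w^{(l-1)/2}$. Linear robustness fails if MMD is replaced by the Wasserstein distance.

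## 1 INTRODUCTION

Graphs that describe molecules or social networks are rarely observed exactly, so a useful graph metric should change little when its inputs do. Sun & Fan (2024) compare graphs by the MMD between their node representations, obtained by linear propagation (MMD-GK) or by a graph convolutional network (Deep MMD-GK). Their main result, Theorem 2, bounds the change in this metric when edges and features are perturbed. They also use it to relate test graphs to nearby training graphs.

That theorem has two limitations. Firstly, its bound contains the number of nodes and a graph-dependent factor that can grow exponentially with the depth. The stability estimate of Kenlay et al. (2021) addresses this, giving a bound linear in the depth. Secondly, both results need a one-to-one matching of nodes. A test graph has no given matching to a training graph, and even the best matching can have a large error on graphs that the kernel cannot distinguish. The tree distance (Böker, 2021) relaxes matchings to fractional alignments. However, the continuity theorem of Böker et al. (2023) for this distance gives no rate, and the Lipschitz bounds of Sverdlov et al. (2024) concern graphs of bounded size.

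The difficulty is that a fractional alignment averages over nodes, and averaging does not commute with an activation. An alignment error $\delta$ can move the distribution of node representations by order $\sqrt\delta$ in Wasserstein distance. A linear bound must therefore use cancellation between nodes. We obtain this cancellation from the smoothness of the Gaussian kernel, together with a potential that absorbs the Jensen gaps of all layers.

Our main result, Theorem 2(a), shows that the linear-in-depth bound known for matchings extends to **every fractional alignment**. Its leading factor uses the spectral norm of $|W|$ in place of that of each weight matrix $W$ after the first. Theorem 3 shows that the resulting dependence on the width is unavoidable.

## 2 PRELIMINARY

Absolute values, activations and inequalities are applied to matrices entrywise.

**Definition 1.** *($l$-Level Node Features) A graph $G=(A,Z)$ on $n$ nodes has a symmetric nonnegative adjacency matrix $A$ and a matrix $Z\in\mathbb R^{n\times d}$ of node attributes and labels. Let $\tilde A=A+I$, $\tilde D=\operatorname{diag}(\tilde A\mathbf 1)$ and $U=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$. MMD-GK uses $Z^{(l)}=U^lZ$. Deep MMD-GK uses*
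$$Z^{(0)}=Z,\qquad Z^{(t)}=\sigma\big(UZ^{(t-1)}W^{(t)}\big),\quad t=1,\dots,l,$$
*where $\sigma(0)=0$.*

The matrix $U$ is symmetric and nonnegative. It is similar to a stochastic matrix, so $\|U\|_2\le1$.

**Definition 2.** *(MMD between Graphs) Let $\mathcal K$ be a family of Gaussian kernels $k(x,y)=\exp(-\|x-y\|^2/h_k)$ with $h_k\ge h>0$, and let $\mathcal H_k$ be their reproducing kernel Hilbert spaces. Then*
$$\hat d_{\mathcal K}(G,G')=\sup_{k\in\mathcal K}\Big\|\frac1n\sum_u k(Z^{(l)}_u,\cdot)-\frac1{n'}\sum_v k(Z'^{(l)}_v,\cdot)\Big\|_{\mathcal H_k}.$$

Note that $\hat d_{\mathcal K}$ is a pseudometric bounded by $\sqrt2$. A deviation of at most $\Delta$ in $\hat d_{\mathcal K}$ therefore gives a deviation of at most $2\sqrt2\Delta$ in $\hat d_{\mathcal K}^2$, the quantity studied by Sun & Fan.

## 3 VANILLA MMD GRAPH KERNEL

### 3.1 FRACTIONAL ALIGNMENT BETWEEN GRAPHS

**Definition 3.** *(Fractional Alignment) An alignment of graphs $G,G'$ with $n,n'$ nodes is a nonnegative matrix $\pi\in\mathbb R^{n\times n'}$ with row sums $1/n$ and column sums $1/n'$. Its structural error $\delta$ and feature error $b$ are given by*
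$$\delta=\sqrt{nn'}\,\|U\pi-\pi U'\|_2,\qquad b^2=\frac{\|Z-n\pi Z'\|_F^2}{n}+\frac{\|Z'-n'\pi^\top Z\|_F^2}{n'}.$$
*With $r^2=\|Z\|_F^2/n+\|Z'\|_F^2/n'$, its $l$-level error is*
$$\varepsilon=b+l\,r\,\delta.\tag{1}$$

The setting of Sun & Fan is $G'=(A+\Delta_A,Z+\Delta_Z)$ with $\pi=I/n$. Let $\alpha$ be the minimum degree of $G$, and let $\Delta_D=\tilde D'^{1/2}\tilde D^{-1/2}-I$. Since $(I+\Delta_D)U'(I+\Delta_D)=U+\tilde D^{-1/2}\Delta_A\tilde D^{-1/2}$, this alignment has
$$b=\sqrt{\frac2n}\,\|\Delta_Z\|_F,\qquad \delta=\|U-U'\|_2\le\frac{\|\Delta_A\|_2}{1+\alpha}+2\|\Delta_D\|_2+\|\Delta_D\|_2^2.\tag{2}$$
Other alignments can have much smaller errors (Appendix B).

### 3.2 ROBUSTNESS ANALYSIS

For $i=1,2$, let $\pi_i$ be any alignment of $G_i$ with a graph $G_i'$, and let $r_i,\varepsilon_i$ be as in Definition 3. The four graphs may have different sizes.

**Theorem 1.** *The following inequality holds for **MMD-GK**:*
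$$\big|\hat d_{\mathcal K}(G_1',G_2')-\hat d_{\mathcal K}(G_1,G_2)\big|\le\sum_{i=1}^2\Big(\frac1{\sqrt h}+\frac{r_i}h\Big)\varepsilon_i.$$

The proof is in Appendix C.1.

## 4 DEEP MMD-GRAPH KERNEL

**Definition 4.** *(Admissible Activation) An activation is $\rho$-admissible if $\sigma=\sigma_1-\sigma_2$, where each $\sigma_j$ is convex, nondecreasing and $\rho_j$-Lipschitz, $\sigma_j(0)=0$, and $\rho_1+\rho_2=\rho$.*

Such an activation is $\rho$-Lipschitz. ReLU and LeakyReLU, which Sun & Fan use in their experiments, are $1$-admissible, and $\tanh$ is $2$-admissible. By the Jordan decomposition, every Lipschitz activation whose derivative has bounded variation is admissible for some $\rho$.

We measure the weights by
$$\Lambda=\rho^l\prod_{t=1}^l\|W^{(t)}\|_2,\qquad \bar\Lambda=\rho^l\,\|W^{(1)}\|_2\prod_{t=2}^l\big\||W^{(t)}|\big\|_2.$$
Recall that $\|W\|_2\le\||W|\|_2\le\|W\|_F$. In particular $\Lambda\le\bar\Lambda$, with equality for nonnegative weights.

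### 4.1 ROBUSTNESS ANALYSIS

**Theorem 2.** *Let $\sigma$ be $\rho$-Lipschitz. For all graphs and alignments, **Deep MMD-GK** satisfies*
$$\big|\hat d_{\mathcal K}(G_1',G_2')-\hat d_{\mathcal K}(G_1,G_2)\big|\le\Delta_1+\Delta_2,$$
*where each $\Delta_i$ may be chosen in any of the following ways.*

*(a) If $\sigma$ is $\rho$-admissible,*
$$\Delta_i=\bar\Lambda\Big(\frac3{\sqrt h}+\frac{10\Lambda r_i}h\Big)\varepsilon_i.$$

*(b) In all cases, $\Delta_i=\Lambda\sqrt{6r_i\varepsilon_i/h}$.*

*(c) If $\pi_i$ is a matching, that is, a scaled permutation matrix, $\Delta_i=\Lambda\varepsilon_i/\sqrt h$.*

The proof is in Appendix C.2. Part (a) is the main result. Part (b) follows from an intermediate estimate in its proof. Part (c) is the argument of Kenlay et al. (2021) applied to MMD, and is included for comparison.

The theorem has the following consequences: *1) with an admissible activation, the deviation is linear in the alignment error, and no matching is needed; 2) graph sizes, degrees and adjacency norms do not enter the constants; 3) widths do not enter them when the Frobenius norms of the weights are bounded; 4) a node feature need only be close to the average feature of its partners; 5) through (2), the theorem covers the perturbations considered by Sun & Fan.*

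### 4.2 OPTIMALITY ANALYSIS

In this subsection $\mathcal K$ consists of the kernel with bandwidth $1$. Call $(G,G',\pi)$ *purely structural* if $G$ and $G'$ are simple regular graphs of the same size and degree, $\pi$ pairs only nodes with identical features, $r\le1$, and $\delta>0$. Then $b=0$. For a class $\mathcal W$ of depth-$l$ networks, let $L(\mathcal W)$ be the supremum of $\hat d_{\mathcal K}(G,G')/\delta$ over these networks and all purely structural triples.

**Theorem 3.** *In (i) and (ii), let $\sigma(y)=\max(y,ay)$ with $0\le a<1$.*

*(i) For the class of networks with $\bar\Lambda\le1$, we have $l/2\le L(\mathcal W)\le13l$.*

*(ii) For the class of networks with layer widths at most $w$ and all $\|W^{(t)}\|_2\le1$,*
$$\frac12\Big(\frac{1-a}{32}\Big)^l w^{(l-1)/2}\le L(\mathcal W)\le13\,l\,w^{(l-1)/2}.$$

*(iii) There are purely structural triples with arbitrarily small $\delta$ for which the $1$-Wasserstein distance between the row distributions of $UZ$ and $U'Z'$ is at least $\sqrt\delta/16$. For each of them, some one-layer network of width one, with a $1$-Lipschitz activation and $\Lambda=1$, has $\hat d_{\mathcal K}(G,G')\ge\sqrt\delta/16$.*

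The proof is in Appendix C.3. By (i), the depth factor in Theorem 2(a) is optimal. By (ii), $\bar\Lambda$ cannot be replaced by $\Lambda$, and it gives the exact width exponent at every depth. By (iii), a linear bound fails both for Wasserstein comparisons and for the class of all $1$-Lipschitz activations.

### 4.3 COMPUTATIONAL COMPLEXITY ANALYSIS

The error (1) is a sum of norms of affine functions of $\pi$. Minimizing it is a semidefinite program of size polynomial in $n,n',d$, as for the spectral tree distance (Böker, 2021). The program does not involve the weights, and every feasible point gives a valid bound. One alignment between a test graph and a training graph therefore serves all networks throughout training.

## 5 RELATED WORK

Appendix A discusses earlier results and the origins of our techniques.

## 6 CONCLUSION

We have shown that MMD-GK and Deep MMD-GK are linearly robust under fractional alignments. For LeakyReLU networks, the bound has the optimal depth factor and width exponent. Two questions remain. The bounds in Theorem 3(ii) differ by a factor exponential in $l$, and we have not determined the optimal dependence on $r/\sqrt h$ when this ratio is large.

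## REFERENCES

- O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: Generalization and universal approximation. arXiv:2602.08785, 2026.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- J. Böker. Graph similarity and homomorphism densities. *ICALP*, 2021.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. *NeurIPS*, 2023.
- K. Bołbotowski. Bi-martingale optimal transport and its applications. arXiv:2510.27451, 2025.
- C.-Y. Chuang, S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.
- F. Gama, J. Bruna, A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Processing*, 2020.
- N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.
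- M. Grohe. word2vec, node2vec, graph2vec, X2vec: Towards a theory of vector embeddings of structured data. *PODS*, 2020.
- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 1972.
- H. Kenlay, D. Thanou, X. Dong. On the stability of graph convolutional neural networks under edge rewiring. *ICASSP*, 2021.
- R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.
- Y. Sun, J. Fan. MMD graph kernel: Effective metric learning for graphs via maximum mean discrepancy. *ICLR*, 2024.
- Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118, 2024.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. *Computing*, 1986.
- L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

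## A RELATED WORK

### A.1 GRAPH SIMILARITY AND STABILITY

Gama et al. (2020) and Kenlay et al. (2021) prove stability bounds that are linear in the depth for graphs with matched nodes. For graphs of different sizes, message-passing networks are Lipschitz in the tree mover's distance (Chuang & Jegelka, 2022) and the cut distance (Levie, 2023), and Hölder in the action metric (Amran et al., 2026). These arguments use only Lipschitz properties of the node maps. A bound that controls the average of every Lipschitz node map also controls the $1$-Wasserstein distance. By Theorem 3(iii), such a bound cannot be $O(\delta)$.

Fractional isomorphisms go back to Tinhofer (1986). Grohe (2020) proposed the associated distances, and Böker (2021) developed them. Our $\delta$ is the objective of Böker's spectral tree distance, with $U$ in place of $A/n$. Böker proves a linear bound for path densities, which is analogous to the propagation step in Theorem 1.

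The closest results for nonlinear networks are the qualitative theorem of Böker et al. (2023) and the bi-Lipschitz theorem of Sverdlov et al. (2024). The latter concerns a particular architecture on graphs of bounded size. We know of no earlier linear bound for nonlinear graph convolutional networks that holds for all fractional alignments and is uniform in the graph size.

### A.2 PROOF TECHNIQUES

The error $b$ is a two-sided barycentric transport cost (Gozlan et al., 2017). Bołbotowski (2025) studies the relation between two-sided martingale conditions and smooth test functions. Inequality (8) below is the discrete form of the inequality of Kato (1972). Our potential is related to the representation of a ReLU network as a difference of convex functions (Zhang et al., 2018). The commutator estimate in Lemma 2 uses the standard solution of a Sylvester equation (Bhatia, 1997). The network in Theorem 3(ii) is a multichannel variant of the sawtooth construction of Telgarsky (2016).

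## B EXAMPLE ILLUSTRATION

- **An exact alignment.** Let $G,G'$ be regular graphs with the same constant feature. The uniform alignment has $b=\delta=0$, whatever their sizes and degrees. If they are non-isomorphic simple graphs of equal size, every matching has $\delta>0$.

- **A quadratic gain.** For the graphs in Theorem 3(iii) and $l=1$, Theorem 1 gives $\hat d_{\mathcal K}(G,G')\le2\delta$. Any bound that passes through the Wasserstein distance is of order at least $\sqrt\delta$. This includes Theorem 2(c) with the best matching.

- **The bandwidth in the original bounds.** As printed, Theorems 1 and 2 of Sun & Fan bound the increase of $\hat d_{\mathcal K}^2$ by a quantity that is $O(h^{-2})$ for fixed graphs. Let $G_1=G_2$ be a single edge with zero features, and change both features of $G_1$ to $1$. With unit scalar weights, ReLU and a single bandwidth $h$, the increase is $2-2e^{-1/h}\sim2/h$. Those statements therefore need a correction for large $h$. Our proofs do not use them.

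## C PROOF FOR THEOREMS

By the triangle inequality, Theorems 1 and 2 reduce to bounding $\hat d_{\mathcal K}(G,G')$ for one aligned pair. We stack the two graphs. For matrices with rows indexed by the nodes $u$ of $G$ and $v$ of $G'$, put
$$\langle F,X\rangle=\frac1n\sum_uF_u\cdot X_u+\frac1{n'}\sum_vF_v\cdot X_v.$$
For such matrices, $\|\cdot\|$ denotes the associated norm, and operator norms are taken with respect to it. Define
$$F_t=\begin{pmatrix}Z^{(t)}\\Z'^{(t)}\end{pmatrix},\quad T=\begin{pmatrix}U&0\\0&U'\end{pmatrix},\quad Q=\begin{pmatrix}0&n\pi\\n'\pi^\top&0\end{pmatrix},\quad M=I-Q,\quad C=MT-TM.$$
The operator $T$ is a self-adjoint contraction with nonnegative entries, and $Q$ is self-adjoint and row-stochastic. Moreover,
$$\langle F,MX\rangle=\sum_{u,v}\pi_{uv}(F_u-F_v)\cdot(X_u-X_v).\tag{3}$$
Thus $M$ is positive semidefinite, and we write $\mathcal E(F)=\langle F,MF\rangle$. The two nonzero blocks of $C$ are $n(U\pi-\pi U')$ and minus its adjoint. Hence
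$$\|C\|=\delta,\qquad\|MF_0\|=b,\qquad\|F_0\|=r.$$

### C.1 PROOF OF THEOREM 1

*Proof.* We use the following lemma (proved in Section D.1).

**Lemma 1.** *Let $F$ be a stacked matrix and $k\in\mathcal K$, and let $\hat d_k$ be the MMD between the row distributions of the two blocks of $F$. There is a matrix $\Phi\ge0$ with $\|\Phi\|\le2/\sqrt h$ and $\mathcal E(\Phi)\le12\,\mathcal E(F)/h^2$ such that*
$$\hat d_k\le\frac12\langle\Phi,|MF|\rangle+\frac{\sqrt3}{2h}\mathcal E(F).\tag{4}$$
*In addition, $\hat d_k\le\sqrt{2\mathcal E(F)/h}$.*

Since $MT^l=T^lM+\sum_{j=0}^{l-1}T^jCT^{l-1-j}$, the matrix $F_l=T^lF_0$ satisfies $\|MF_l\|\le b+lr\delta=\varepsilon$. Consequently $\mathcal E(F_l)\le r\varepsilon$. Inequality (4) gives $\hat d_k\le\varepsilon/\sqrt h+r\varepsilon/h$ for every $k\in\mathcal K$. ∎

### C.2 PROOF OF THEOREM 2

*Proof.* We need two further lemmas (proved in Sections D.2 and D.3).

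**Lemma 2.** *If $\sigma$ is $\rho$-Lipschitz, then $\mathcal E(F_l)\le3\Lambda^2r\varepsilon$.*

**Lemma 3.** *If $\sigma$ is $\rho$-admissible, there are matrices $V\ge0$ and $E$, of the same shape as $F_l$, such that*
$$|MF_l|+MV\le E,\qquad\|V\|\le2\bar\Lambda r,\qquad\|E\|\le3\bar\Lambda\varepsilon.$$

For (a), take $V,E$ from Lemma 3. Since $V\ge0$ and $MV\le E$,
$$\mathcal E(V)\le\langle V,E\rangle\le6\bar\Lambda^2r\varepsilon.$$
Apply Lemma 1 to $F_l$. Using $\Phi\ge0$, the Cauchy–Schwarz inequality for the form (3), and Lemma 2, we obtain
$$\begin{aligned}\langle\Phi,|MF_l|\rangle&\le\langle\Phi,E\rangle-\langle\Phi,MV\rangle\\&\le\|\Phi\|\|E\|+\sqrt{\mathcal E(\Phi)\mathcal E(V)}\\&\le\frac{6\bar\Lambda\varepsilon}{\sqrt h}+\frac{2\sqrt{54}\,\Lambda\bar\Lambda r\varepsilon}h.\end{aligned}$$
Substituting into (4) and using $\Lambda\le\bar\Lambda$ gives
$$\hat d_k\le\frac{3\bar\Lambda\varepsilon}{\sqrt h}+\Big(\sqrt{54}+\frac{3\sqrt3}2\Big)\frac{\Lambda\bar\Lambda r\varepsilon}h.$$
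The constant in parentheses is less than $10$, which proves (a).

Part (b) follows from Lemma 2 and the last assertion of Lemma 1.

For (c), relabel the nodes so that $\pi=I/n$. By symmetry, assume $\|Z\|_F\le\|Z'\|_F$. Each layer satisfies
$$\|Z^{(t)}-Z'^{(t)}\|_F\le\rho\|W^{(t)}\|_2\big(\|Z^{(t-1)}-Z'^{(t-1)}\|_F+\delta\|Z^{(t-1)}\|_F\big)$$
and $\|Z^{(t)}\|_F\le\rho\|W^{(t)}\|_2\|Z^{(t-1)}\|_F$. Therefore
$$\sqrt{\mathcal E(F_l)}\le\frac{\Lambda}{\sqrt n}\big(\|Z-Z'\|_F+l\delta\|Z\|_F\big)\le\frac{\Lambda\varepsilon}{\sqrt2}.$$
The last assertion of Lemma 1 finishes the proof. ∎

### C.3 PROOF OF THEOREM 3

*Proof.* The upper bounds follow from Theorem 2(a), because $\varepsilon\le l\delta$ and $\Lambda\le1$. In (ii) we also use $\||W^{(t)}|\|_2\le\|W^{(t)}\|_F\le\sqrt w$.

For the lower bounds, we describe graphs by Markov chains. The next lemma (proved in Section D.4) justifies this.

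**Lemma 4.** *Let $P,P'$ be finite rational stochastic matrices with positive diagonals, reversible with respect to positive rational probability vectors $p,p'$. There are simple regular graphs of the same size and degree, with node classes of proportions $p,p'$, on which $U,U'$ act on class-constant functions as $P,P'$. Every coupling of $p,p'$, spread uniformly over the classes, gives an alignment with*
$$\delta=\|PS-SP'\|_{L^2(p')\to L^2(p)},$$
*where $S$ is the conditional expectation operator of the coupling.*

Throughout, $\tau\in(0,1/4]$ is rational.

**Part (i).** Take two classes of mass $1/2$, with features $0$ and $1$. Let $P=S=I$, and let $P'$ switch classes with probability $\tau$. Then $r=1$ and $\delta=2\tau$. With all weights equal to $1$, the final features are $0,1$ in $G$ and $x,1-x$ in $G'$, where $x=(1-(1-2\tau)^l)/2=l\tau+O(\tau^2)$. Thus
$$\hat d_{\mathcal K}(G,G')=\frac{l\tau}2\big\|\partial k(0,\cdot)-\partial k(1,\cdot)\big\|_{\mathcal H_k}+O(\tau^2).$$
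The squared norm on the right equals $4+4/e$. Letting $\tau\to0$ gives $L(\mathcal W)\ge l/2$.

**The graphs for (ii) and (iii).** Fix an integer $N\ge1$, and define a random pair $(x,y)$ as follows. With probability $1/4$ each, it is $(0,0)$ or $(1,1)$. Otherwise, $y$ is uniform on the midpoints $(i+\frac12)/N$, $0\le i<N$, and $x=y\pm\frac1{2N}$ with an independent fair sign. The laws $\mu$ of $x$ and $\nu$ of $y$ both have mean $1/2$, and
$$\mathbb E[x\mid y]=y,\qquad\big|\mathbb E[y\mid x]-x\big|\le\frac1{2N^2}.\tag{5}$$
Indeed, the last absolute value is zero at interior grid points and equals $1/(2N(N+1))$ at $0$ and $1$.

The chain $P$ has two *source* classes $o_0,o_1$, each of mass $1/4$, with features $(1,0)$ and $(0,1)$. It also has a class of mass $\mu(x)/2$ with feature $(0,0)$ for each $x$ in the support of $\mu$. All its diagonal entries are $1-\tau$, and its other entries vanish except for
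$$P(x,o_0)=\tau(1-x),\quad P(x,o_1)=\tau x,\quad P(o_0,x)=2\tau(1-x)\mu(x),\quad P(o_1,x)=2\tau x\mu(x).$$
This chain is reversible. Define $P'$ in the same way from $\nu$. Couple each source with itself, and couple the other classes by $(x,y)$. Then $r=1$.

By the first identity in (5), $(PS-SP')f$ vanishes at the sources. At class $x$ it equals $\tau(x-\mathbb E[y\mid x])(f(o_1)-f(o_0))$. The non-source classes have total mass $1/2$, and $\|f\|_{L^2(p')}^2\ge(f(o_1)-f(o_0))^2/8$. Hence
$$0<\delta\le\tau/N^2.\tag{6}$$
After one propagation, the sources have features $(1-\tau,0)$ and $(0,1-\tau)$, and class $x$ has feature $\tau(1-x,x)$. The same holds in $G'$, where the midpoint classes have total mass $1/4$.

**Part (iii).** Take $\tau=1/4$ and $\sigma(z)=\operatorname{dist}(z,\frac1{4N}\mathbb Z)$. Applied to the second coordinate, this $1$-Lipschitz function vanishes on every row of $UZ$. It equals $1/(8N)$ on a quarter of the rows of $U'Z'$ and vanishes on the rest. So the Wasserstein distance is at least $1/(32N)$, which is at least $\sqrt\delta/16$ by (6). With this activation and $W^{(1)}=(0,1)^\top$,
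$$\hat d_{\mathcal K}(G,G')=\tfrac14\sqrt{2-2e^{-1/(64N^2)}}\ge\frac1{32N}.$$

**Part (ii).** If $l=1$ or $w<14$, the claimed bound is at most $1/2$ and follows from the example in (i). Otherwise, let $m\ge2$ be the largest power of two with $6m+2\le w$. Then $m\ge w/16$. Set $K=3m$, $N=K^{l-1}$, and $\theta_j=j/K$ for $0\le j\le K$.

*A folding map.* Let $H$ be a $(K+1)\times m$ submatrix of a Hadamard matrix of order $4m$. Its entries are $\pm1$, and $\|H\|_2\le2\sqrt m$. Define $\mathcal A:\mathbb R^{2m}\to\mathbb R^{K+1}$ and $\mathcal B:\mathbb R^{K+1}\to\mathbb R^{2m}$ by
$$\mathcal A(p,q)_j=\frac{\theta_j(Hp)_j-(1-\theta_j)(Hq)_j}{2\sqrt m},\qquad\mathcal Bv=\tfrac14\big((D_{3i-2}v)_{i=1}^m,\ (D_{3i-1}v)_{i=1}^m\big),$$
where $D_jv=v_{j-1}-2v_j+v_{j+1}$. Both maps have norm at most one. Put $\Psi(z)=\mathcal B|\mathcal Az|$.

For $c\ge0$ and $s\in[0,1]$, let $[c;s]$ denote any vector $(c(1-s)e_i,\,cs\,e_i)$ with $1\le i\le m$. Call it *extreme* if $c=0$ or $s\in\{0,1\}$. For every $i$,
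$$\big|\mathcal A[c;s]\big|_j=\frac{c\,|\theta_j-s|}{2\sqrt m}.\tag{7}$$
The second difference in $j$ of $|\theta_j-s|$ is $\frac2K(1-|Ks-j|)_+$. With $\kappa=1/(4K\sqrt m)$, this gives three facts:

- If $3i-2<Ks<3i-1$ for some $i$, then $\Psi[c;s]=[\kappa c;\,Ks-3i+2]$.
- Otherwise $\Psi[c;s]$ is nonnegative and has at most one nonzero entry, so it is extreme.
- Every extreme vector is mapped to zero.

It follows that $\Psi^{l-1}[1;x]$ is extreme at every grid point $x=i/N$. At a midpoint $(i+\frac12)/N$, it equals $[\kappa^{l-1};\frac12]$ if all $l-1$ base-$K$ digits of $i$ are congruent to $1$ modulo $3$, and it is extreme otherwise. The first case occurs for a fraction $3^{-(l-1)}$ of the midpoints.

*A linear test.* Let $\xi$ be the vector $(|\theta_j-\frac12|)_j$ minus its mean. It is orthogonal to $\mathbf 1$ and, by symmetry, to $(\theta_j)_j$. Pairing $j$ with $j+K/2$ gives
$$\|\xi\|^2\ge\frac12\sum_{j=0}^{K/2-1}\Big(\frac12-\frac{2j}K\Big)^2\ge\frac K{48}=\frac m{16}.$$
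By (7), $\xi\cdot|\mathcal Az|/\|\xi\|$ is zero for extreme $z$, and is at least $c/8$ for $z=[c;\frac12]$.

*The network.* Let $\iota(v)=(v,-v)/\sqrt2$ and $\Sigma(v,v')=(v+v')/\sqrt2$. Both maps have norm one, and $\Sigma\sigma(\iota v)=\omega|v|$ with $\omega=(1-a)/2$. Let $W^{(1)}$ act on rows by $(z_1,z_2)\mapsto\iota\mathcal A(z_1e_1,z_2e_1)$, and let every later weight act by $\iota\mathcal A\mathcal B\Sigma$. These weights have norm at most one, and the width is $6m+2\le w$.

We let $\tau\to0$ with $l,m$ fixed. For $t\ge2$, we claim that the rows of $Z^{(t-1)}W^{(t)}$ are $O(\tau^2)$ at the sources and
$$\tau\omega^{t-1}\,\iota\mathcal A\Psi^{t-1}[1;x]+O(\tau^2)$$
at class $x$. For $t=2$ this holds without error terms, because the propagated source features are extreme. The induction step uses $P=I+O(\tau)$ and the fact that $\sigma$ is Lipschitz and positively homogeneous. The same claim holds in $G'$.

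Thus all final features are $O(\tau)$. Applying the unit functional $z\mapsto\xi\cdot\Sigma z/\|\xi\|$ shows that the two mean features are at distance at least
$$\frac{\tau\omega^l}{32}\Big(\frac\kappa3\Big)^{l-1}-O(\tau^2).$$
In $\mathcal H_k$ we have $k(z,\cdot)=k(0,\cdot)+\sum_jz_j\partial_jk(0,\cdot)+O(\|z\|^2)$, and the vectors $\partial_jk(0,\cdot)$ are orthogonal with norm $\sqrt2$. So $\hat d_{\mathcal K}(G,G')$ obeys the same lower bound. Dividing by (6) and letting $\tau\to0$ gives
$$L(\mathcal W)\ge\frac{\omega^l}{32}\Big(\frac{\kappa K^2}3\Big)^{l-1}=\frac{\omega^l}{32}\Big(\frac{\sqrt m}4\Big)^{l-1}\ge\frac12\Big(\frac{1-a}{32}\Big)^lw^{(l-1)/2}.$$
∎

## D PROOF FOR LEMMAS

### D.1 PROOF FOR LEMMA 1

*Proof.* Choose $g$ in the unit ball of $\mathcal H_k$ with $\hat d_k=\sum_{u,v}\pi_{uv}(g(F_u)-g(F_v))$. In any unit direction, the first and second derivatives of $x\mapsto k(x,\cdot)$ have squared norms $2/h_k$ and $12/h_k^2$. Hence
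$$\|\nabla g\|\le\sqrt{2/h},\qquad\|\nabla^2g\|_2\le2\sqrt3/h.$$
The first bound, with (3) and the Cauchy–Schwarz inequality, gives $\hat d_k\le\sqrt{2\mathcal E(F)/h}$.

Let $\Phi$ have rows $|\nabla g(F_x)|$. The two derivative bounds give the stated estimates on $\|\Phi\|$ and $\mathcal E(\Phi)$. Expanding $g$ from $F_u$ and from $F_v$ to their midpoint yields
$$g(F_u)-g(F_v)\le\tfrac12\big(\nabla g(F_u)+\nabla g(F_v)\big)\cdot(F_u-F_v)+\frac{\sqrt3}{2h}\|F_u-F_v\|^2.$$
Sum this inequality against $\pi$. Since
$$\sum_v\pi_{uv}(F_u-F_v)=\frac{(MF)_u}n,\qquad\sum_u\pi_{uv}(F_u-F_v)=-\frac{(MF)_v}{n'},$$
the first term contributes at most $\frac12\langle\Phi,|MF|\rangle$. This proves (4). ∎

### D.2 PROOF FOR LEMMA 2

*Proof.* For $\lambda>0$, let $R=(M+\lambda I)^{1/2}$ and $X=RT-TR$. Then $RX+XR=C$. Integrating the derivative of $e^{-sR}Xe^{-sR}$ gives
$$X=\int_0^\infty e^{-sR}Ce^{-sR}\,ds,\qquad\|X\|\le\frac{\delta}{2\sqrt\lambda}.$$
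Therefore $\|RTF\|\le\|RF\|+\delta\|F\|/(2\sqrt\lambda)$ for every $F$.

Since $\|RF\|^2=\mathcal E(F)+\lambda\|F\|^2$ and $\sigma(0)=0$, formula (3) shows that $\|R\sigma(FW)\|\le\rho\|W\|_2\|RF\|$. Also $\|F_t\|\le\rho\|W^{(t)}\|_2\|F_{t-1}\|$ and $\mathcal E(F_0)\le rb$. By induction,
$$\sqrt{\mathcal E(F_l)}\le\|RF_l\|\le\Lambda\Big(\sqrt{rb}+r\sqrt\lambda+\frac{lr\delta}{2\sqrt\lambda}\Big).$$
The infimum over $\lambda$ is $\Lambda(\sqrt{rb}+r\sqrt{2l\delta})$. By the Cauchy–Schwarz inequality, this is at most $\Lambda\sqrt{3r\varepsilon}$. ∎

### D.3 PROOF FOR LEMMA 3

*Proof.* Call $(V,E)$ a *certificate* for $F$ if
$$|F|\le V,\qquad|MF|+MV\le E.$$
Its *size* is $\|V+|F|\|$ and its *error* is $\|E\|$. We carry a certificate through the network.

Let $\varphi$ be convex, with a subgradient $\varphi'$. Because $Q$ is row-stochastic, every column $f$ satisfies
$$(M\varphi(f))_x=\sum_zQ_{xz}\big(\varphi(f_x)-\varphi(f_z)\big)\le\varphi'(f_x)(Mf)_x.\tag{8}$$

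**Initialization.** Let $Y=TF_0W^{(1)}$. By (8), $M|Y|\le|MY|$, so $(|Y|,2|MY|)$ is a certificate for $Y$. Its size is at most $2\|W^{(1)}\|_2\,r$. Since $MY=(TMF_0+CF_0)W^{(1)}$, its error is at most $2\|W^{(1)}\|_2(b+r\delta)$.

**Activation.** Let $(V,E)$ be a certificate for a matrix $Y$, and put $\psi(y)=\sigma_1(y)+\sigma_2(y)-\rho y$. The subgradients of $\sigma_j$ lie in $[0,\rho_j]$, so (8) gives $(M\sigma_j(Y))_+\le\rho_j(MY)_+$. As $2z_+=|z|+z$, this reads
$$|M\sigma_j(Y)|+M\sigma_j(Y)\le\rho_j\big(|MY|+MY\big).$$
Summing over $j=1,2$ gives
$$|M\sigma(Y)|+M\psi(Y)\le\rho|MY|.\tag{9}$$
For each real $y$, we can write $\sigma_j(y)=a_jy$ with $a_j\in[0,\rho_j]$. Hence
$$|\sigma(y)|+|\psi(y)|=\big(|a_1-a_2|+\rho-a_1-a_2\big)|y|\le\rho|y|.\tag{10}$$
Set $V^*=\rho V+\psi(Y)$. From (9), (10) and $V\ge|Y|$, we obtain
$$|M\sigma(Y)|+MV^*\le\rho E,\qquad|\sigma(Y)|\le V^*,\qquad V^*+|\sigma(Y)|\le\rho\big(V+|Y|\big).$$
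Thus $(V^*,\rho E)$ is a certificate for $\sigma(Y)$. Both size and error are multiplied by at most $\rho$.

**Propagation.** Let $(V,E)$ be a certificate for $F$, of size $s$. Put $Y=TFW$ and $V^*=TV|W|$. Since $T$ has nonnegative entries,
$$|Y|\le V^*,\qquad V^*+|Y|\le T\big(V+|F|\big)|W|.$$
Using $MT=TM+C$, we also have
$$|MY|+MV^*\le\big(T(|MF|+MV)+|CF|+CV\big)|W|\le\big(TE+|CF|+CV\big)|W|.$$
Take the last matrix as $E^*$. Since $V\ge0$, we have $\|F\|^2+\|V\|^2\le s^2$, so $\|F\|+\|V\|\le\sqrt2s$. Therefore $(V^*,E^*)$ is a certificate for $Y$, of size at most $\||W|\|_2\,s$ and error at most $\||W|\|_2(\|E\|+\sqrt2\,\delta s)$.

**Induction.** Let $\bar\Lambda_t$ be the product $\bar\Lambda$ for the first $t$ layers. Since $2\sqrt2<3$, the three steps show that $F_t$ has a certificate of size at most $2\bar\Lambda_tr$ and error at most $3\bar\Lambda_t(b+tr\delta)$. Taking $t=l$ proves the lemma. ∎

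### D.4 PROOF FOR LEMMA 4

*Proof.* Choose a positive integer $q$ such that $qP$ and $qP'$ are integral. Then choose $n$ so that all class sizes $np_i$ and $np'_i$ are integers divisible by every nonzero entry of these two matrices.

Divide class $i$ into cliques of size $qP_{ii}$. For $i<j$ with $P_{ij}>0$, divide class $i$ into groups of size $qP_{ji}$, and class $j$ into groups of size $qP_{ij}$. By reversibility, the numbers of groups agree. Pair the groups and join each pair completely.

Counting its self-loop, a node of class $i$ now has $qP_{ij}$ neighbors in class $j$. So the graph is $(q-1)$-regular, and $UJ=JP$, where $J$ is the isometric embedding of $L^2(p)$ as the class-constant functions. Construct $G'$ and $J'$ in the same way. Taking adjoints in $U'J'=J'P'$ gives $J'^*U'=P'J'^*$.

The uniformly spread coupling satisfies $n\pi=JSJ'^*$. Hence
$$n(U\pi-\pi U')=J(PS-SP')J'^*,$$
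and this operator has the same norm as $PS-SP'$. ∎
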